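\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\sC}{\mathsf C}
\newcommand{\sS}{\mathsf S}
\newcommand{\bi}{\mathbf i}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\PMP}{\mathcal P^{\rm MP}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\title{The M\'ezard--Parisi formula without exchangeability}
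\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study diluted Ising spin glasses whose clauses are placed independently according to a general law on $K$-tuples of sites. We assume that expected degrees are bounded and that two clauses rarely share two sites. For bounded clauses whose law is invariant under permutations and sign changes of the inputs, we prove a variational formula for the free energy, with one M\'ezard--Parisi order parameter at each site. No convexity is assumed. For random $K$-sat and for diluted even-spin models with symmetric couplings, the formula reduces to the usual M\'ezard--Parisi formula when all expected degrees are equal. That formula therefore holds for sparse percolation on every regular hypergraph whose codegrees are negligible compared with its degree. For clauses satisfying the Franz--Leone convexity condition, the mean-field value remains an asymptotic lower bound without sign symmetry. The main tool is a reproducibility theorem that applies, after a small perturbation, to Hamiltonians with no symmetry between the sites.
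\end{abstract}

\tableofcontents

\section{Introduction}

M\'ezard and Parisi \cite{MP} proposed a solution of diluted spin glasses in which the order parameter is a hierarchy of distributions of cavity fields. Franz and Leone \cite{FL} and Panchenko and Talagrand \cite{PT} showed that it bounds the free energy from above. The matching lower bound was proved recently by Panchenko \cite{P}, for random $K$-sat and the diluted even-spin models, and by OpenAI \cite{OAI}, for a class of models of even arity. The central step is reproducibility: the spins seen by a new clause behave like independent samples from one hierarchical law.

In these theorems every $K$-tuple of sites is equally likely to carry a clause. The physical derivation appears to need much less, namely that the interaction graph looks locally like a tree. This is also true of bond percolation with bounded mean degree on a high-dimensional lattice, or of a random formula whose clauses sit on arithmetic progressions. Does the M\'ezard--Parisi formula hold for such systems? At low temperature there is no correlation decay from which to deduce this, and for general interactions the local structure does not determine the free energy. An antiferromagnet, for example, can satisfy every edge of a bipartite graph.

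Both halves of the mean-field proof use the exchangeability of the sites. The Franz--Leone remainder has a sign because it is a convex function of a single multioverlap. It loses that sign already on a complete bipartite graph. Reproducibility is obtained from identities for averages over all sites. On a general hypergraph each site has its own neighborhood, and one cannot afford a separate perturbation of large size for each of them.

This paper removes exchangeability. We allow any law for the location of a clause, provided that expected degrees are bounded and pairs of clauses rarely share two sites. There are three results.
\begin{itemize}
\item For every bounded, sign-symmetric clause law, the free energy is given asymptotically by a variational formula with one order parameter per site (Theorem \ref{thm:general}). The clauses need not be convex and the degrees need not be equal.
\item If the clauses are also convex in the sense of Franz and Leone, and the expected degrees are equal, the value is that of the mean-field M\'ezard--Parisi formula (Theorem \ref{thm:universal}). This covers $K$-sat and the $\pm J$ even-spin models at every density and temperature.
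\item For convex clauses without sign symmetry, the mean-field value is still a lower bound (Theorem \ref{thm:extremal}). For instance, among regular graphs of large degree, the complete graph asymptotically minimizes the maximum cut of a random subgraph with a given mean degree.
\end{itemize}
The independent placement of the clauses is essential to the proofs. We make no claim about deterministic graphs of bounded degree.

\paragraph{Some related work.}
Franz and Toninelli \cite{FT} proved that diluted models with a nonnegative definite Kac kernel have the mean-field free energy in the Kac limit. For weak Gaussian interactions, where pair overlaps suffice, the Edwards--Anderson model in high dimension is related to the Parisi solution in \cite{EA,ALMP}. Non-convex Gaussian models with finitely many species are solved by a Hopf formula in \cite{CIM,BCHIM}. Our general formula is a diluted counterpart of that formula, with as many species as sites, and Lemma \ref{lem:concave} plays the role of their convexity of the initial condition. The upper bound by optimization over auxiliary fields follows an idea of Mourrat \cite{Mou}, also used in \cite{BCHIM}.

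For exchangeable systems, Panchenko has extended the formula to Potts models \cite{PPotts} and derived the M\'ezard--Parisi ansatz from the Franz--De Sanctis identities \cite{PFdS}. From \cite{OAI} we take the auxiliary hierarchy with equally spaced parameters and its expansion over trees. Induction over subtrees, with errors averaged over branching depths, appears in both \cite{P} and \cite{OAI}. We also use the pinning lemma of \cite{Mon,RT,CKPZ}; an argument of this kind was applied to graphs of large degree in \cite{BH}.

\section{Models and main results}

\subsection{The diluted models}
Fix $K\ge2$, $\lambda>0$, $B\ge1$ and a random clause $\theta:\{-1,1\}^K\to[-J_0,J_0]$ whose law is invariant under permutations of the inputs. All constants may depend on these data.

Let $V=\{1,\ldots,N\}$. A \emph{profile} is a symmetric probability measure $\pi$ on $V^K$ with $\pi_1(v)\le B/N$ for all $v$, where $\pi_j$ denotes the marginal on $j$ coordinates. Take a Poisson process $(\bv_e)$ on $V^K$ with intensity $\lambda N\pi$ and independent copies $\theta_e$ of $\theta$. With $\sigma_\bv=(\sigma_{v_1},\ldots,\sigma_{v_K})$, set
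\[
 F(\pi)=\frac1N\E\log\sum_{\sigma\in\{-1,1\}^V}\exp\sum_e\theta_e(\sigma_{\bv_e}).
\]
The uniform profile gives the model of \cite{P}, whose free energy we denote by $F_N(\lambda)$. Put
\[
 \lambda_v=\lambda N\pi_1(v),\qquad \delta(\pi)=N\sum_{u,v}\pi_2(u,v)^2 .
\]
The expected degree of $v$ is $K\lambda_v$. The expected number of pairs of clauses with the same first two sites is $\lambda^2N\delta(\pi)/2$. Our only further assumption on $\pi$ is that $\delta(\pi)$ is small.

We use two conditions on the clause law.
\begin{itemize}
\item[(S)] The law of $\theta$ is invariant under changing the sign of any one input.
\item[(C)] $e^{\theta(\sigma)}=\alpha\bigl(1-b\prod_{j\le K}f_j(\sigma_j)\bigr)$, where $\alpha>0$ and $b$ are random, $\|b\|_\infty<1$, and $\E b^n\ge0$ for all $n$. The $f_j$ are i.i.d.\ random functions with values in $[-1,1]$, independent of $b$. Either $K$ is even or $f_j\ge0$.
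\end{itemize}
Condition (C) is the convexity condition of \cite{FL,PT}. Both conditions hold for
\begin{align}
 \theta(\sigma)&=-\beta\prod_{j\le K}\frac{1+J_j\sigma_j}2&&\text{($K$-sat; the $J_j$ are independent symmetric signs)},\label{eq:ksat}\\
 \theta(\sigma)&=\beta J\sigma_1\cdots\sigma_K&&\text{($K$ even; $J$ bounded and symmetric)}.\label{eq:pspin}
\end{align}
The $K$-spin clause with odd $K$ satisfies (S), as does any predicate applied to randomly ordered, randomly negated inputs. The antiferromagnet $\theta=-\beta\sigma_1\sigma_2$ satisfies (C).

\subsection{The variational formula}
Fix a depth $r\ge2$ and let $\zeta_j=j/r$. A \emph{tower} is a standard probability space with a filtration $\cF_0\subset\cdots\subset\cF_r$, where $\cF_0$ is trivial and $\cF_r$ is the whole sigma-algebra. Write $\E_j=\E[\,\cdot\mid\cF_j]$. For a random variable $U$ with all exponential moments, define
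\begin{equation}\label{eq:L}
 L_rU=U,\qquad L_{j-1}U=\frac1{\zeta_j}\log\E_{j-1}e^{\zeta_jL_jU},\qquad LU=L_0U .
\end{equation}
Let $\cM_r=\{-1,1\}$, and let $\cM_{j-1}$ be the compact metrizable space of probability measures on $\cM_j$. A spin $\sigma$ defined on a tower determines $Y_r=\sigma$ and $Y_{j-1}=\operatorname{Law}(Y_j\mid\cF_{j-1})\in\cM_{j-1}$. We call $Y_0\in\cM:=\cM_0$ its \emph{type}. Every element of $\cM$ is the type of some spin.

For $g:\{-1,1\}^k\to\R$, put
\[
 [g](y_1,\ldots,y_k)=Lg(\sigma_1,\ldots,\sigma_k),
\]
computed on a product of $k$ independent towers carrying spins of types $y_1,\ldots,y_k$. This is a continuous function of the types; see Section \ref{sec:trees}. Whenever a measure is substituted for an argument, that argument is integrated.

The clause term is $\sC(y_1,\ldots,y_K)=\E[\theta](y_1,\ldots,y_K)$, a symmetric function. For a finite measure $\nu$ on $\cM^{K-1}$, let $\bz_1,\ldots,\bz_D$ be a Poisson process with intensity $\nu$. The site term is
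\[
 \sS(\nu)=\E[g](\bz_1,\ldots,\bz_D),\qquad
 g(\tau^1,\ldots,\tau^D)=\log\Av_{\varsigma=\pm1}\exp\sum_{e\le D}\theta_e(\varsigma,\tau^e).
\]
For a probability measure $\mu$ on $\cM$, let $\sS^*(\mu)=\sup_\nu\{\sS(\nu)-\sC(\mu,\nu)\}\in[0,\infty]$. Define
\begin{equation}\label{eq:Pr}
 \cP_r(\pi)=\log2+\inf_{(\mu_v)_{v\in V}}\Bigl\{\frac1N\sum_v\sS^*(\mu_v)
       +\lambda\sum_\bv\pi(\bv)\,\sC(\mu_{v_1},\ldots,\mu_{v_K})\Bigr\}.
\end{equation}

\begin{theorem}[General formula]\label{thm:general}
Assume {\rm(S)}. For every $\epsilon>0$ and every sufficiently large $r$ there is $\delta_0>0$ such that, for every $N$ and every profile with $\delta(\pi)\le\delta_0$,
\[
 |F(\pi)-\cP_r(\pi)|\le\epsilon .
\]
The bound $F(\pi)\le\cP_r(\pi)+\epsilon$ holds without {\rm(S)}.
\end{theorem}

\subsection{Convex clauses}
Let $\PMP(\lambda)$ be the infimum of the mean-field M\'ezard--Parisi functional, as defined in \cite[Section 2.2]{P}. For a fixed trial function, that functional is continuous in the cascade parameters, so they may be taken rational. The recursive formula for Ruelle cascades \cite[Theorem 2.9]{Pbook} then gives the following description, which is all that we need. For every $\epsilon>0$ there are arbitrarily large $r$ and types $y\in\cM$ with
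\begin{equation}\label{eq:trial}
 \log2+\sS(K\lambda\delta_{(y,\ldots,y)})-(K-1)\lambda\,\sC(y,\ldots,y)\le\PMP(\lambda)+\epsilon .
\end{equation}
Indeed, take for $r$ any common denominator of the parameters. Reveal the trial variable with parameter $\zeta$ at level $r\zeta$, and draw the spin at level $r$.

\begin{theorem}[Universality of the M\'ezard--Parisi formula]\label{thm:universal}
Assume {\rm(S)} and {\rm(C)}. Along any sequence of profiles with $\delta(\pi)\to0$, we have $\limsup F(\pi)\le\PMP(\lambda)$. If the marginals $\pi_1$ are uniform, then
\[
 F(\pi)\longrightarrow\PMP(\lambda).
\]
\end{theorem}

\begin{theorem}[Mean-field lower bound]\label{thm:extremal}
Assume {\rm(C)}. Along any sequence of profiles with $\delta(\pi)\to0$,
\[
 F(\pi)\ge\frac1N\sum_v\PMP(\lambda_v)-o(1).
\]
\end{theorem}

These two theorems extend to \eqref{eq:pspin} with any integrable symmetric $J$. Replacing $J$ by $J\mathbf1_{\{|J|\le t\}}$ changes every quantity in them by at most $2K\lambda\beta\,\E|J|\mathbf1_{\{|J|>t\}}$.

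\begin{corollary}[Percolation]\label{cor:perc}
Consider a sequence of $d$-regular $K$-uniform hypergraphs in which the maximal number of edges containing two given vertices is $o(d)$. Retain each edge independently with probability $K\lambda/d$, and place a clause on each retained edge.
\begin{enumerate}
\item[(a)] For the clauses \eqref{eq:ksat} and \eqref{eq:pspin}, the free energy converges to $\PMP(\lambda)$. The expected ground state energy per site has the same limit as in the mean-field model.
\item[(b)] For $K=2$, the expected maximum cut per vertex of the retained graph is at least that of the Erd\H os--R\'enyi graph of mean degree $2\lambda$, up to $o(1)$.
\end{enumerate}
\end{corollary}

Examples are the hypercube and the discrete torus in growing dimension, complete $K$-partite hypergraphs with equal parts, and $K$-term arithmetic progressions modulo a prime. The spins may also sit on the edges of a complete graph, with clauses on triangles, or on the edges of a torus of growing dimension, with clauses on plaquettes.

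\section{Outline of the proof}

\paragraph{Reproducibility.}
Section \ref{sec:repro} shows that, after a small perturbation, the spins in a typical tuple can be treated as if they lived on independent towers. The perturbation acts on each site separately, so it does not depend on the profile. A weak Gaussian field at each level makes the later fluctuations sub-Gaussian. Consequently, revealing a small fraction of the coordinates hardly changes the conditional means of the others. By the pinning lemma, the same operation makes typical tuples nearly independent. They were therefore nearly independent to begin with.

This argument has to be applied to nonlinear functions of conditional magnetizations, which cannot be put into a Hamiltonian. We represent them by rare auxiliary variables, called sensors, and couple the Gaussian fields to those.

\paragraph{The two bounds.}
In Section \ref{sec:upper} we turn on the clauses gradually while maximizing over the intensities of cavity fields at every site. The first-order conditions compare the actual type of $\sigma_v$ with the trial $\mu_v$. They replace the sign of the Franz--Leone remainder.

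In Section \ref{sec:lower} we first show that a site can be replaced by a random number of copies, with mean one, at negligible cost. Poisson numbers of copies allow a cavity computation in the manner of \cite{ASS}. Concavity of $\sS$, proved in Section \ref{sec:calculus}, identifies its result with a value of \eqref{eq:Pr}. Section \ref{sec:convex} uses large groups of copies to compare a convex model with the mean-field one.

\section{The hierarchical functional}\label{sec:calculus}

\subsection{Changes of density}
A \emph{Hamiltonian} is a random variable $H$ on a tower with all exponential moments. The tower \emph{tilted} by $H$ has the same filtration and the density $\prod_{j\le r}e^{\zeta_j(L_jH-L_{j-1}H)}$. Denote its operators \eqref{eq:L} by $L_j^H$. Backward induction on $j$ gives
\begin{equation}\label{eq:chain}
 L_j(H+U)=L_jH+L_j^HU .
\end{equation}
The operator $L_j$ is monotone and commutes with adding an $\cF_j$-measurable variable. For a sum of Hamiltonians on independent towers, $L$ is additive and the tilted tower is the product of the tilted towers. By Jensen's inequality,
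\begin{equation}\label{eq:jensen}
 \E_jU\le\frac1\zeta\log\E_je^{\zeta U}\le L_jU\le\log\E_je^U
 \qquad(j<r,\ 0<\zeta\le\zeta_{j+1}).
\end{equation}

We use two standard facts about a Poisson process $\Pi$ with finite intensity $\mathsf m$; see \cite{LP}. The derivative of $\E f(\Pi)$ in the direction $\dot{\mathsf m}$ is $\int\E[f(\Pi+\delta_x)-f(\Pi)]\,\dot{\mathsf m}(dx)$. The Mecke formula states that $\E\sum_{x\in\Pi}f(x,\Pi)=\int\E f(x,\Pi+\delta_x)\,\mathsf m(dx)$.

\subsection{Expansion over trees}\label{sec:trees}
A \emph{tree} $T$ is a finite rooted plane tree in which every internal vertex has at least two children, together with depths $\ell_c\in\{0,\ldots,r\}$ for its vertices. The depths increase strictly along edges and equal $r$ at the leaves. Let $o$ be the root, $|T|$ the number of leaves and $\iota(T)$ the number of internal vertices. Given bounded random variables $Q_c$ at the leaves, define
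\begin{equation}\label{eq:Q}
 Q_c=\prod_{c'\text{ child of }c}\E_{\ell_c}Q_{c'}
\end{equation}
at the internal vertices. Write $\langle f\rangle_T=\E Q_o$ when every leaf carries $f$. The next lemma is a form of the expansion in \cite{OAI}.

\begin{lemma}\label{lem:expansion}
There are weights $0<w_T\le r^{-\iota(T)}$ with $\sum_{|T|=n}w_T=1/n$ such that, on every tower and whenever $\|f\|_\infty<1$,
\[
 L\log(1-f)=-\sum_Tw_T\langle f\rangle_T .
\]
\end{lemma}
\begin{proof}
Let $W_j=1-\exp(\zeta_jL_j\log(1-f))$ and $\gamma_j=\zeta_j/\zeta_{j+1}$. Then $W_r=f$ and
\[
 W_j=1-(1-\E_jW_{j+1})^{\gamma_j}=\sum_{n\ge1}s_j(n)(\E_jW_{j+1})^n,\qquad
 L\log(1-f)=-\sum_{n\ge1}\frac rn(\E W_1)^n .
\]
Here $s_j(1)=\gamma_j$, and $0<s_j(n)\le\gamma_j(1-\gamma_j)=\zeta_j/(r\zeta_{j+1}^2)$ for $n\ge2$. Successive substitution gives a series over trees with positive weights. Taking $f$ constant shows that $\sum_{|T|=n}w_T=1/n$, which also gives absolute convergence.

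The factors $\gamma_j$ along an edge from depth $a$ to depth $a'$ have product $\zeta_{a+1}/\zeta_{a'}$. The factors preceding a root of depth $a\ge1$ have product $1/\zeta_a$. We may thus assign to a vertex of depth $a\ge1$ with $n$ children the factor $\zeta_a^{-1}s_a(n)\zeta_{a+1}^n\le1/r$. A root of depth zero receives $(r/n)\zeta_1^n\le1/r$, and leaves receive one.
\end{proof}

Suppose that the leaves carry functions of a single spin. By induction, $Q_c=\phi(Y_{\ell_c})$ for a continuous function $\phi$ that does not depend on the tower. On a product of towers, \eqref{eq:Q} factorizes whenever the leaf variables do. Write $g=\|g\|_\infty+\log(1-f)$ and expand $f$ in monomials. It follows that $[g]$ depends only on the types, and does so continuously.

\subsection{Concavity of the site term}
In the definition of $\sS(\nu)$, regard $\varsigma$ as an independent uniform spin revealed at level $r$, and put $A(\varsigma)=\sum_e\theta_e(\varsigma,\tau^e)$. Since $\zeta_r=1$, we have $\sS(\nu)=\E\,LA(\varsigma)$, where $\E$ averages the Poisson process and the clauses. Let $\cR\nu$ be the law of the type of $\varsigma$ in the tower tilted by $A(\varsigma)$. The map $\cR$ is the M\'ezard--Parisi cavity recursion.

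\begin{lemma}\label{lem:concave}
Under {\rm(S)}, the function $\sS$ is concave, and $\sS^*(\cR\nu)=\sS(\nu)-\sC(\cR\nu,\nu)$ for every $\nu$.
\end{lemma}
\begin{proof}
Let $A,A'$ be independent fields with intensities $\nu,\nu'$. By (S), the field $A(\varsigma)+A'(-\varsigma)$ has the law of a field with intensity $\nu+\nu'$. Moreover,
\[
 \Av_\varsigma e^{A(\varsigma)+A'(-\varsigma)}
 =\lim_{t\uparrow1}\Av_{\varsigma,\varsigma'}e^{A(\varsigma)+A'(\varsigma')}(1-t\varsigma\varsigma').
\]
The logarithms converge uniformly in the input spins, and they are bounded by $J_0$ times the number of clauses. Let $x_T(\nu)$ be the average of $\langle\varsigma\rangle_T$ when the type of $\varsigma$ has law $\cR\nu$. By \eqref{eq:chain}, Lemma \ref{lem:expansion} and dominated convergence,
\[
 \sS(\nu+\nu')=\sS(\nu)+\sS(\nu')-\lim_{t\uparrow1}\sum_Tw_Tt^{|T|}x_T(\nu)x_T(\nu').
\]
Hence
\[
 2\sS(\nu+\nu')-\sS(2\nu)-\sS(2\nu')=\lim_{t\uparrow1}\sum_Tw_Tt^{|T|}\bigl(x_T(\nu)-x_T(\nu')\bigr)^2\ge0 .
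\]
Since $\sS$ is Lipschitz in total variation, it is concave. By Poisson differentiation and \eqref{eq:chain}, its derivative at $\nu$ in the direction $\nu'-\nu$ is $\sC(\cR\nu,\nu'-\nu)$. The supremum defining $\sS^*(\cR\nu)$ is therefore attained at $\nu$.
\end{proof}

\section{Reproducibility without exchangeability}\label{sec:repro}

\subsection{The perturbation and the theorem}
In this section $W$ is any finite set, $(\sigma_i)_{i\in W}$ are spins on a tower, and $H$ is any Hamiltonian on that tower. A measure $\varrho$ on $W^k$ of mass at most one is \emph{$(B',\delta')$-spread} if its marginals satisfy
\[
 \max_i\varrho_j(i)\le\frac{B'}{|W|},\qquad |W|\sum_{i,i'}\varrho_{jj'}(i,i')^2\le\delta'\qquad(j\ne j').
\]

A \emph{probe of level $\ell$} is a bounded measurable function $u(\sigma,\xi_{\ell+1},\ldots,\xi_r)$ of one spin and of independent uniform marks, where $\xi_j$ is revealed at level $j$. The perturbation is specified by numbers $p,\eta\in(0,1)$ and finitely many probes $u_\kappa$ of levels $1\le\ell_\kappa<r$.

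Enlarge the tower by the following independent variables for every $i$ and $\kappa$. There are marks $\xi^{i\kappa}$, a Bernoulli$(p)$ variable $X_{i\kappa}$ revealed at level $\ell_\kappa$, and standard Gaussian variables $G_{i\kappa}^a$ revealed at levels $1\le a<\ell_\kappa$. Include one more index $\kappa=0$, with $\ell_0=r$, $u_0=0$, $X_{i0}=\sigma_i$ and its own Gaussian variables. Let $\cK$ be the set of all indices. For $h\in\R^{W\times\cK}$, put
\[
 H^h=H+\sum_{i\in W}U_i,\qquad
 U_i=\sum_{\kappa\in\cK}X_{i\kappa}\Bigl(u_\kappa(\sigma_i,\xi^{i\kappa})+h_{i\kappa}+\eta\sum_{1\le a<\ell_\kappa}G_{i\kappa}^a\Bigr).
\]
If $\|h\|_\infty\le\eta$, then
\[
 |U_i|\le\Gamma_i:=\sum_{\kappa\ne0}\|u_\kappa\|_\infty X_{i\kappa}+\eta\sum_\kappa\Bigl(1+\sum_a|G_{i\kappa}^a|\Bigr).
\]
We call $\log\E e^{\Gamma_i}$ the \emph{cost} of the perturbation. For fixed probes it tends to zero as $p,\eta\to0$. By monotonicity, additivity and \eqref{eq:jensen}, deleting one term $U_i$ changes $LH^h$ by at most the cost.

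\begin{theorem}[Reproducibility]\label{thm:repro}
Fix $k_0,J',B'$ and $\epsilon>0$. For every sufficiently large $r$ there are $\delta'>0$ and a perturbation of cost at most $\epsilon$ such that the following holds for all $W$ and $H$.
\begin{enumerate}
\item[(a)] Let $\|h\|_\infty\le\eta$. There is a random family of types $(y_i)_{i\in W}$ such that
\begin{equation}\label{eq:repro}
 \int\bigl|L^{H^h}g(\sigma_\bi)-\E_y[g](y_{i_1},\ldots,y_{i_k})\bigr|\,\varrho(d\bi)\le\epsilon
\end{equation}
for all $k\le k_0$, all $(B',\delta')$-spread $\varrho$ on $W^k$ and all $g$ with $\|g\|_\infty\le J'$.
\item[(b)] Suppose that $h$ maximizes $LH^h-|h|^2/(2\eta)$ on $\R^{W\times\cK}$. Then $\|h\|_\infty\le\eta$, and \eqref{eq:repro} holds with $y_i$ equal to the nonrandom type of $\sigma_i$ in the tower tilted by $H^h$.
\end{enumerate}
\end{theorem}

For the rest of this section, $\E$, $\E_j$ and the variables $Y_j^i$ associated with $\sigma_i$ refer to the tower tilted by $H^h$. Untilted expectations are denoted by $\E^0$. In case (b), the first-order condition is $h=\eta\,\E X$, which proves $\|h\|_\infty\le\eta$.

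\subsection{Sensors}
Let $u$ be a probe of level $\ell$ whose marks are independent of the tower carrying $\sigma$. Backward induction shows that $e^{\zeta_\ell L_\ell u}=f_u(Y_\ell)$ for a function $f_u\in C(\cM_\ell)$ determined by $u$.

\begin{lemma}\label{lem:dense}
For $1\le\ell\le r$, the functions $f_u$ of the probes of level $\ell$ span a dense subspace of $C(\cM_\ell)$.
\end{lemma}
\begin{proof}
For $\ell=r$ they are all the positive functions. Suppose that the claim holds at level $\ell+1$. Given probes $u_1,\ldots,u_n$ of that level, use $\xi_{\ell+1}$ to select one of $0,u_1,\ldots,u_n$, and add a suitable constant to each. For arbitrary $t_1,\ldots,t_n>0$, this produces a probe of level $\ell$ with
\[
 f_u(y)=\Bigl(1+\sum_{j\le n}t_j\int f_{u_j}\,dy\Bigr)^{\ell/(\ell+1)} .
\]
The exponent is not an integer. The derivative $\partial_{t_1}\cdots\partial_{t_n}$ at zero is therefore a nonzero multiple of $\prod_j\int f_{u_j}\,dy$, and it belongs to the closed span. These products span an algebra that contains the constants and separates points. The Stone--Weierstrass theorem completes the induction.
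\end{proof}

\begin{lemma}[Sensors]\label{lem:sensor}
Fix $r$, $\gamma>0$ and finitely many functions $\phi$, each in some $C(\cM_\ell)$ with $1\le\ell<r$. One can choose the probes so that the following holds for all sufficiently small $p$ and $\eta$. For each $\phi$ there is a linear combination $\widehat\phi_i$ of the $X_{i\kappa}$ with $\ell_\kappa=\ell$ such that
\[
 \E\bigl|\E_{\ell-1}\bigl(\widehat\phi_i-\phi(Y_\ell^i)\bigr)\bigr|\le\gamma
\]
whenever $\|h\|_\infty\le\eta$. The choices and the coefficients do not depend on $W,H,h$ or $i$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:dense}, it suffices to take $\phi=f_{u_\kappa}$ and $\widehat\phi_i=X_{i\kappa}/p$, and to show that the error tends to zero uniformly as $p,\eta\to0$. Write $X=X_{i\kappa}$ and $\Theta=h_{i\kappa}+\eta\sum_{a<\ell}G_{i\kappa}^a$. The variable $\Theta$ is $\cF_{\ell-1}$-measurable.

When $X=0$, the marks $\xi^{i\kappa}$ do not occur in $H^h$, so they remain independent after the tilt. By \eqref{eq:chain}, changing $X$ from zero to one multiplies $e^{\zeta_\ell L_\ell H^h}$ by $e^{\zeta_\ell\Theta}\phi(Y_\ell^i)$, where $Y_\ell^i$ is evaluated at $X=0$. Thus
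\[
 \E_{\ell-1}X=\frac p{1-p}\,e^{\zeta_\ell\Theta}\,\E_{\ell-1}\bigl[(1-X)\phi(Y_\ell^i)\bigr].
\]
It follows that $\E X\le\frac p{1-p}\|\phi\|_\infty\E e^{|\Theta|}$, and that the error is at most
\[
 \|\phi\|_\infty\Bigl(\E\Bigl|\frac{e^{\zeta_\ell\Theta}}{1-p}-1\Bigr|+\E X\Bigr).
\]
Finally, $L_aH^h$ is $\eta$-Lipschitz in $G=G_{i\kappa}^a$. Hence $\E_{a-1}e^{\eta|G|}\le\E^0e^{2\eta|G|}/\E^0e^{-\eta|G|}$, and $\E e^{|\Theta|}\to1$ uniformly as $\eta\to0$.
\end{proof}

\subsection{Sub-Gaussian fluctuations}
A random vector $z\in\R^W$ is \emph{$R$-sub-Gaussian given $\cG$} if $\E[e^{w\cdot z}\mid\cG]\le e^{R^2|w|^2/2}$ for all $w\in\R^W$. By H\"older's inequality, the constants add when vectors are added. By Jensen's inequality, the property is preserved by conditional expectation onto a sigma-algebra containing $\cG$.

\begin{lemma}\label{lem:subg}
Let $X=(X_{i\kappa})_{i\in W}$ for some $\kappa\in\cK$. For $0\le a<r$, the vector $X-\E_{a+1}X$ is $(2r/\eta)$-sub-Gaussian given $\cF_a$. In case {\rm(b)} of Theorem \ref{thm:repro}, $X-\E X$ is $(2r/\eta)$-sub-Gaussian.
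\end{lemma}
\begin{proof}
The first vector vanishes if $a+1\ge\ell_\kappa$. Otherwise, put $\zeta=\zeta_{a+1}$ and $G=(G_{i\kappa}^{a+1})_i$, and write $\psi(G)=L_{a+1}H^h$ with the other variables fixed. By \eqref{eq:chain} and \eqref{eq:jensen},
\[
 \E_{a+1}e^{\zeta\eta\,w\cdot X}\le e^{\zeta(\psi(G+w)-\psi(G))}.
\]
The tilted density at level $a+1$ is proportional to $e^{\zeta\psi(G)}$. A Gaussian change of variables therefore gives
\[
 \E_ae^{w\cdot(\zeta\eta X-G)}\le\frac{\E_a^0\,e^{\zeta\psi(G+w)-w\cdot G}}{\E_a^0\,e^{\zeta\psi(G)}}=e^{|w|^2/2}.
\]
Thus $Z=\zeta\eta X-G$ is $1$-sub-Gaussian given $\cF_a$. The vector $Z-\E_{a+1}Z=\zeta\eta(X-\E_{a+1}X)$ is then $2$-sub-Gaussian, and $\zeta\ge1/r$.

In case (b), maximality and $h=\eta\,\E X$ give
\[
 r\log\E e^{w\cdot X/r}\le L^{H^h}(w\cdot X)\le w\cdot\E X+\frac{|w|^2}{2\eta}.
\]
This is the second claim, with the smaller constant $\sqrt{r/\eta}$.
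\end{proof}

\subsection{From sub-Gaussian fluctuations to independence}

\begin{lemma}\label{lem:pin}
Given $k,B',R$ and $\gamma>0$, there is $\delta'>0$ with the following property. For $j\le k$, let $x^j\in[-1,1]^W$ be a random vector and let $z^j$ be $R$-sub-Gaussian given $\cG$. For every $(B',\delta')$-spread $\varrho$ on $W^k$,
\[
 \int\E\Bigl|\E\Bigl[\prod_jx_{i_j}^j\Bigm|\cG\Bigr]-\prod_j\E[x_{i_j}^j\mid\cG]\Bigr|\,d\varrho
 \le\gamma+\sum_j\int\E\bigl|x_{i_j}^j-\E[x_{i_j}^j\mid\cG]-z_{i_j}^j\bigr|\,d\varrho .
\]
\end{lemma}
\begin{proof}
Let $n=|W|$. Round $(x_i^1,\ldots,x_i^k)$ to a variable $\bar x_i$ taking at most $q=q(k,\gamma)$ values, with error at most $\gamma/(6k)$ in each coordinate. Let $P\subseteq W$ contain each site independently with probability $\rho$, independently of everything else. Put $\cG'=\sigma(\cG,P,\bar x_P)$.

\emph{Pinning creates independence.}
Write $\Ent$ for Shannon entropy, and let $I_{uv}=I(\bar x_u;\bar x_v\mid\cG')\le\log q$ be the conditional mutual information. Then
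\[
 \frac d{d\rho}\Ent(\bar x_v\mid\cG')=-\frac1{1-\rho}\sum_uI_{uv}.
\]
For any $0<\rho_0<1/2$ we can thus choose $\rho\in[\rho_0,2\rho_0]$ with $\sum_{u,v}I_{uv}\le n\rho_0^{-1}\log q$. By Cauchy--Schwarz,
\[
 \int I_{i_ji_{j'}}\,d\varrho\le\sqrt{\delta'/\rho_0}\,\log q\qquad(j\ne j').
\]
Consider the conditional law of $(\bar x_{i_1},\ldots,\bar x_{i_k})$ given $\cG'$. By the chain rule, its expected relative entropy with respect to the product of its marginals is
\[
 \sum_{j<j'}I(\bar x_{i_j};\bar x_{i_{j'}}\mid\cG',\bar x_{i_1},\ldots,\bar x_{i_{j-1}})\le\rho_0^{-k}\sum_{j<j'}I_{i_ji_{j'}} .
\]
For the inequality, note that $P\cup\{i_1,\ldots,i_{j-1}\}$ has the law of $P$ conditioned on an event of probability at least $\rho_0^k$. Pinsker's inequality now gives
\begin{equation}\label{eq:pin1}
 \int\E\Bigl|\E\Bigl[\prod_jx_{i_j}^j\Bigm|\cG'\Bigr]-\prod_j\E[x_{i_j}^j\mid\cG']\Bigr|\,d\varrho
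 \le\frac\gamma3+k\bigl(\rho_0^{-k}\sqrt{\delta'/\rho_0}\,\log q\bigr)^{1/2}.
\end{equation}

\emph{Pinning hardly changes the means.}
Let $z$ be $R$-sub-Gaussian, and let $m$ be its mean given an event of probability $t$. Then $te^{w\cdot m}\le e^{R^2|w|^2/2}$ for all $w$, so $|m|^2\le2R^2\log(1/t)$. Apply this, given $\cG$ and $P$, to each value of $\bar x_P$. We get $\E|\E[z^j\mid\cG']|^2\le2R^2\rho n\log q$, and hence
\begin{equation}\label{eq:pin2}
 \int\E\bigl|\E[z_{i_j}^j\mid\cG']\bigr|\,d\varrho\le2R\sqrt{B'\rho_0\log q}.
\end{equation}
For each coordinate,
\[
 \E\bigl|\E[x\mid\cG']-\E[x\mid\cG]\bigr|\le\E\bigl|\E[z\mid\cG']\bigr|+\E\bigl|x-\E[x\mid\cG]-z\bigr|.
\]
Use this to replace the factors $\E[x_{i_j}^j\mid\cG']$ in \eqref{eq:pin1} one at a time, and then take the conditional expectation given $\cG$. Choose $\rho_0$ so that \eqref{eq:pin2} is at most $\gamma/(3k)$. Then choose $\delta'$ so that the last term in \eqref{eq:pin1} is at most $\gamma/3$.
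\end{proof}

\subsection{Proof of the reproducibility theorem}
\begin{proof}[Proof of Theorem \ref{thm:repro}]
\emph{Reduction to trees.}
Write $g=J'+\log(1-f)$, where $0\le f\le1-e^{-2J'}$, and apply Lemma \ref{lem:expansion} to both terms in \eqref{eq:repro}. There is $n_0=n_0(J',\epsilon)$ such that the trees with more than $n_0$ leaves contribute at most $\epsilon/2$. For the remaining trees, expand $f$ at each leaf in monomials. The coefficients are bounded by one.

It is enough to fix a plane tree with at most $n_0$ leaves and a monomial at each leaf, and to sum the errors over the depths with the weights $w_T$. The number of such choices does not depend on $r$. Below, $C$ depends only on $k_0$ and $n_0$.

Let $Q_c(\bi)$ be given by \eqref{eq:Q} when the monomials are evaluated at $\sigma_\bi$. Let $Q_c^j(i)$ be given by \eqref{eq:Q} when each monomial is replaced by its $j$th factor, $1$ or $\sigma_i$. At a leaf, $Q_c(\bi)=\prod_jQ_c^j(i_j)$. We will propagate this identity approximately to the root.

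At an internal vertex of depth $\ell\ge1$, we have $Q_c^j(i)=\phi(Y_\ell^i)$. For a given $r$, only finitely many functions $\phi$ occur. Choose the perturbation by Lemma \ref{lem:sensor} for these functions, with a small parameter $\gamma$ and with cost at most $\epsilon$. Lemma \ref{lem:subg} then gives one sub-Gaussian constant $R$ for all the vectors $z^j$ used below. Choose $\delta'$ by Lemma \ref{lem:pin}, for all $k\le k_0$.

\emph{One conditional expectation.}
Abbreviate $Q_c^j=Q_c^j(i_j)$ and $\|Z\|=\int\E|Z|\,d\varrho$. For $a<\ell_c$, put
\[
 E_c(a)=\Bigl\|\E_a\prod_jQ_c^j-\prod_j\E_aQ_c^j\Bigr\|,\qquad
 d_c(a)=\sum_j\|\E_{a+1}Q_c^j-\E_aQ_c^j\|.
\]
Martingale increments are orthogonal and $|Q_c^j|\le1$, so
\begin{equation}\label{eq:increments}
 \sum_{a<t}d_c(a)\le k\sqrt t\qquad(t\le\ell_c).
\end{equation}
Let $e_c=0$ for a leaf. For an internal vertex of depth $\ell\ge1$, comparison with the $\cF_{\ell-1}$-measurable variable $\prod_{c'}\E_{\ell-1}Q_{c'}^j$ gives
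\begin{equation}\label{eq:ec}
 e_c:=\sum_j\|Q_c^j-\E_{\ell-1}Q_c^j\|\le2\sum_{c'\text{ child of }c}d_{c'}(\ell-1).
\end{equation}
We claim that
\begin{equation}\label{eq:onestep}
 E_c(a)\le d_c(a)+e_c+C\gamma .
\end{equation}
Apply Lemma \ref{lem:pin} with $\cG=\cF_a$ and $x_i^j=Q_c^j(i)$. For a leaf, take $z^j=x^j-\E_{a+1}x^j$. For an internal vertex of depth $\ell=a+1$, take $z^j=0$. For an internal vertex of depth $\ell\ge a+2$, take $z^j=\E_{\ell-1}(\widehat\phi-\E_{a+1}\widehat\phi)$, where $\widehat\phi$ is the sensor of $x=x^j$. In the last case,
\[
 x-\E_ax-z^j=(x-\E_{\ell-1}x)+(\E_{a+1}x-\E_ax)+(\E_{\ell-1}-\E_{a+1})(x-\widehat\phi).
\]
Each coordinate of the last term has $L^1$ norm at most $2\gamma$. This proves \eqref{eq:onestep}.

\emph{Induction and summation over depths.}
Let $D_c=\|Q_c(\bi)-\prod_jQ_c^j\|$. It vanishes at the leaves, and \eqref{eq:Q} gives
\[
 D_c\le\sum_{c'\text{ child of }c}\bigl(D_{c'}+E_{c'}(\ell_c)\bigr).
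\]
Set $e_o=0$ if $\ell_o=0$. By \eqref{eq:ec} and \eqref{eq:onestep}, $D_o+e_o$ is bounded by $C\gamma$ plus at most $C$ terms of the form $d_{c'}(\ell_c)$ or $d_{c'}(\ell_c-1)$, with $c'$ a child of $c$. The function $d_{c'}$ depends only on the depths in the subtree of $c'$. We may therefore sum such a term over $\ell_c$ by \eqref{eq:increments}, with the other depths fixed. Since $w_T\le r^{-\iota(T)}$,
\begin{equation}\label{eq:sumdepths}
 \sum_{\rm depths}w_T(D_o+e_o)\le C(\gamma+r^{-1/2}).
\end{equation}

\emph{The root in case {\rm(b)}.}
The tree contributes $\E Q_o(\bi)$ to the first term of \eqref{eq:repro} and $\prod_j\E Q_o^j$ to the second. If $\ell_o=0$, their integrated difference is $D_o$. Otherwise it is at most $D_o+E_o(0)$. Apply Lemma \ref{lem:pin} with $z^j=\E_{\ell_o-1}(\widehat\phi-\E\widehat\phi)$, or with $z^j=x^j-\E x^j$ if the root is a leaf. The second part of Lemma \ref{lem:subg} permits this, and we get $E_o(0)\le e_o+C\gamma$. The total error is thus controlled by \eqref{eq:sumdepths}.

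\emph{The root in case {\rm(a)}.}
Let $t=\lceil\sqrt r\rceil$ and choose $a$ uniformly from $\{0,\ldots,t-1\}$. Sample the tilted tower up to level $a$, and let $y_i$ be the type of $\sigma_i$ under the conditional law given $\cF_a$. The depth assignments with $\ell_o<t$ have total weight at most $t/r$. Any other assignment contributes $t^{-1}\sum_{a<t}\E\prod_j\E_aQ_o^j$ to the second term of \eqref{eq:repro}. By \eqref{eq:increments} and \eqref{eq:onestep}, its error is at most
\[
 D_o+\frac1t\sum_{a<t}E_o(a)\le D_o+e_o+\frac k{\sqrt t}+C\gamma .
\]

In both cases the left side of \eqref{eq:repro} is at most $\epsilon/2+C(\gamma+r^{-1/4})$. Take $\gamma$ small and $r$ large.
\end{proof}

\section{The upper bound}\label{sec:upper}

We prove the upper bound in Theorem \ref{thm:general}, without using (S). Fix $0<\epsilon<1$. Constants $C$ do not depend on $\epsilon$, $r$, $N$ or $\pi$. Take $r$ large, and take the perturbation and $\delta'$ given by Theorem \ref{thm:repro} for $(K,J_0,B,\epsilon)$. Assume that $\delta(\pi)\le\delta'$, so that $\pi$ is $(B,\delta')$-spread.

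Fix a family $(\mu_v)$. We may assume that $\sum_v\sS^*(\mu_v)\le2\lambda J_0N$. Otherwise its value in \eqref{eq:Pr} already exceeds $\log2+\lambda J_0\ge F(\pi)$. By compactness, there is a finite set $\mathcal Z\subset\cM^{K-1}$ such that each function $\sC(\cdot,\bz)$ is uniformly within $\epsilon$ of one with $\bz\in\mathcal Z$.

\paragraph{The interpolation.}
Let $0\le t\le1$, and let $\boldsymbol\nu=(\nu_v)$ be measures on $\mathcal Z$ with masses $|\nu_v|\le\epsilon^{-2}$. The Hamiltonian $H_{t,\boldsymbol\nu}$ contains the clauses of the model with intensity $t\lambda N\pi$. For each $v$ and each point $\bz$ of a Poisson process with intensity $\nu_v$, it also contains a clause $\theta(\sigma_v,\tau)$. Here $\tau$ consists of spins of types $\bz$ on new independent towers. All Poisson processes and clause functions are revealed at level one. The spins $\sigma_v$ are uniform and are revealed at level $r$. Define
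\[
 \Psi(t,\boldsymbol\nu,h)=LH_{t,\boldsymbol\nu}^h-\frac{|h|^2}{2\eta}-\sum_v\bigl(\sC(\mu_v,\nu_v)+\epsilon|\nu_v|\bigr),
 \qquad \psi(t)=\max_{\boldsymbol\nu,h}\Psi(t,\boldsymbol\nu,h).
\]
Every maximizer has $\|h\|_\infty\le\eta$. By \eqref{eq:jensen} and the bound on the cost,
\begin{equation}\label{eq:end1}
 \psi(1)\ge\Psi(1,0,0)\ge N(F(\pi)-\log2-\epsilon),\qquad \psi(t)\ge-CN .
\end{equation}

At $t=0$, without the perturbation, the sites are independent. Site $v$ contributes $r\log\E e^{Z/r}$ to $LH_{0,\boldsymbol\nu}$, where $\E Z=\sS(\nu_v)$ and $|Z|$ is at most $J_0$ times a Poisson variable of mean $|\nu_v|\le\epsilon^{-2}$. This contribution is at most $\sS(\nu_v)+r^{-1}\E Z^2e^{|Z|}\le\sS(\nu_v)+\epsilon$ for large $r$. Hence, for $\|h\|_\infty\le\eta$,
\begin{equation}\label{eq:end0}
 \Psi(0,\boldsymbol\nu,h)\le\sum_v\sS^*(\mu_v)-\epsilon\sum_v|\nu_v|+2\epsilon N .
\end{equation}

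Let $\varphi(x)=r(e^{x/r}-1)$. For large $r$, we have $x\le\varphi(x)\le x+\epsilon$ on $[-J_0,J_0]$. Write $\widetilde L$ for the operator of the tower tilted by $H_{t,\boldsymbol\nu}^h$, and $y_v$ for the type of $\sigma_v$ in that tower. Poisson differentiation of $\exp(LH_{t,\boldsymbol\nu}^h/r)$ and \eqref{eq:chain} give
\begin{align}
 \partial_t\Psi&=\lambda N\sum_\bv\pi(\bv)\,\E_\theta\,\varphi\bigl(\widetilde L\theta(\sigma_\bv)\bigr),\label{eq:dt}\\
 \partial_{\nu_v(\bz)}\Psi&=\E_\theta\,\varphi\bigl([\theta](y_v,\bz)\bigr)-\sC(\mu_v,\bz)-\epsilon .\label{eq:dnu}
\end{align}
In particular, $|\partial_t\Psi|\le CN$.

\paragraph{The derivative at a maximizer.}
Fix $t$ and a maximizer. By \eqref{eq:end1}, \eqref{eq:end0} and the bound on $\partial_t\Psi$, we have $\epsilon\sum_v|\nu_v|\le CN$. Thus at most $C\epsilon N$ sites have $|\nu_v|=\epsilon^{-2}$, and the tuples containing such a site have $\pi$-measure at most $C\epsilon$. At every other site, \eqref{eq:dnu} is nonpositive for all $\bz\in\mathcal Z$. By the choice of $\mathcal Z$,
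\[
 \sC(y_v,\bz)\le\sC(\mu_v,\bz)+3\epsilon\qquad\text{for all }\bz\in\cM^{K-1}.
\]
Apply this in each argument of the symmetric function $\sC$ in turn. We obtain
\[
 \sum_\bv\pi(\bv)\,\sC(y_{v_1},\ldots,y_{v_K})\le\sum_\bv\pi(\bv)\,\sC(\mu_{v_1},\ldots,\mu_{v_K})+C\epsilon .
\]
By \eqref{eq:dt} and Theorem \ref{thm:repro}(b), the left side is at least $\partial_t\Psi/(\lambda N)-2\epsilon$.

The function $\psi$ is Lipschitz. At each $t\in(0,1)$ where it is differentiable, $\psi'(t)$ equals $\partial_t\Psi$ at any maximizer. Integrating in $t$ and using \eqref{eq:end1} and \eqref{eq:end0}, we get
\[
 F(\pi)\le\log2+\frac1N\sum_v\sS^*(\mu_v)+\lambda\sum_\bv\pi(\bv)\,\sC(\mu_{v_1},\ldots,\mu_{v_K})+C\epsilon .
\]
The choices of $r$ and $\delta'$ did not depend on $(\mu_v)$. This proves the upper bound.

\section{The cavity lower bound}\label{sec:lower}

By Cauchy--Schwarz, $\sum_v\pi_2(v,v)\le\sqrt{\delta(\pi)}$. Deleting the tuples with a repeated site therefore changes $F(\pi)$, $\cP_r(\pi)$ and, on average over $v$, the numbers $\lambda_v$ by $O(\sqrt{\delta(\pi)})$. In this section we assume that they have been deleted, and allow $\pi$ to have mass less than one. Write $\delta=\delta(\pi)$.

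\subsection{Systems with multiplicities}
Let $\mathsf p$ be a law on the nonnegative integers with mean $s\in(0,1]$. Put $n_v$ particles at each position $v\in V$, where the $n_v$ are independent with law $\mathsf p$. Let $W$ be the set of particles, and let $\bar i$ be the position of $i\in W$. Each particle carries a spin. Place clauses on $\bi\in W^K$ with intensity $s^{1-K}\lambda N\pi(\bar\bi)$, and let $H$ be their sum.

The multiplicities and clauses are now fixed before $L$ is applied, and the spins are uniform and revealed at level $r$. Thus $LH=\log\Av_\sigma e^H$. Recall that $H^0$ is the perturbed Hamiltonian with $h=0$, and set
\[
 f(\mathsf p)=\frac1N\E\,LH,\qquad \Phi(\mathsf p)=\frac1N\E\,LH^0 .
\]
These differ by at most the cost of the perturbation, and $f(\delta_1)=F(\pi)-\log2$.

A new particle at $v$ feels the field $A(\varsigma)=\sum_e\theta_e(\varsigma,\sigma_{\bi_e})$, where $(\bi_e)$ is a Poisson process on $W^{K-1}$ with intensity
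\[
 \Lambda_v(\bi)=Ks^{1-K}\lambda N\pi(v,\bar\bi),\qquad \E|\Lambda_v|=K\lambda_v .
\]
Given $\bv\in V^m$ and $g:\{-1,1\}^m\to[-J_0,J_0]$, take conditionally independent fields $A_1,\ldots,A_m$ at $v_1,\ldots,v_m$. Let $\bi$ list all the inputs of their clauses, and write
\[
 \widehat g(\sigma_\bi)=\log\Av_{\varsigma_1,\ldots,\varsigma_m}\exp\Bigl(g(\varsigma_1,\ldots,\varsigma_m)+\sum_jA_j(\varsigma_j)\Bigr).
\]
With the random types of Theorem \ref{thm:repro}(a), define
\[
 \cE(\bv,g)=L^{H^0}\widehat g(\sigma_\bi)-\E_y[\widehat g](y_\bi).
\]
Let $\nu_v$ be the image of $\Lambda_v$ under $\bi\mapsto y_\bi$, and let $\mu_v=\cR\nu_v$. These are defined at every position, occupied or not. By \eqref{eq:chain}, the average of $[\widehat g](y_\bi)$ over the new fields equals
\begin{equation}\label{eq:factorized}
 \sum_{j\le m}\sS(\nu_{v_j})+[g](\mu_{v_1},\ldots,\mu_{v_m}).
\end{equation}

\begin{lemma}\label{lem:stars}
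Fix $m_0$, $Q$, $s_0>0$ and $\epsilon>0$. For every sufficiently large $r$ there are $\delta_0>0$ and a perturbation of cost at most $\epsilon$ such that
\[
 \sum_\bv\omega(\bv)\,\E\,\cE(\bv,g)^2\le\epsilon^2 .
\]
This holds whenever $\delta\le\delta_0$, $s\ge s_0$, $\E n_v^3\le Q$, $m\le m_0$, and $\omega$ is a measure on $V^m$ of mass at most one whose one-dimensional marginals are bounded by $B/N$.
\end{lemma}
\begin{proof}
Let $D$ be the total number of clauses in the new fields. Then $|\cE|\le2J_0(1+D)$. By Minkowski's inequality, $\E|\Lambda_v|^3$ is uniformly bounded, and hence so is $\E D^3$. Consider the event that $D>M$, or $|W|>MN$, or some new clause uses a position with more than $M$ particles. Its probability is $O(1/M)$ by Markov's inequality. By H\"older's inequality, we can fix $M$, independently of $r$, so that this event contributes at most $\epsilon^2/2$. Constants $C$ below may depend on $M$.

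Condition on the old system and on the new clause functions, and fix the numbers $D_1,\ldots,D_m$ of clauses in the new fields. Outside the event above, these numbers have boundedly many possible values. Let $\varrho$ be the law of $\bi$ when $\bv$ is drawn from $\omega$, restricted to these numbers and to the complement of the event. Then
\[
 \varrho\le\sum_\bv\omega(\bv)\bigotimes_{j\le m}(\Lambda_{v_j}')^{\otimes D_j},
\]
where $\Lambda_v'$ is the restriction of $\Lambda_v$ to positions with at most $M$ particles.

The measure $\Lambda_v'$ has mass at most $C$. Its one-dimensional marginals are at most $CN\pi_2(v,\bar i)$ and, for $K\ge3$, its two-dimensional marginals are at most $CN\pi_3(v,\bar i,\bar i')$. Thus each one-dimensional marginal of $\varrho$ is at most $C\pi_1(\bar i)$. The marginal of two inputs of the same clause is at most $C\pi_2(\bar i,\bar i')$.

For inputs of different clauses, in the fields $j$ and $j'$, the marginal is at most $CN^2(\pi_2\omega_{jj'}\pi_2)(\bar i,\bar i')$. Here the product is a matrix product, and $\omega_{jj'}$ is the law of $(v_j,v_{j'})$, which is diagonal if $j=j'$. Both $\pi_2$ and $\omega_{jj'}$ have row and column sums at most $B/N$, and so have operator norm at most $B/N$. Hence
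\[
 \|N^2\pi_2\omega_{jj'}\pi_2\|_{\rm HS}\le B^2\|\pi_2\|_{\rm HS}=B^2\sqrt{\delta/N}.
\]
Since $|W|\le MN$, the measure $\varrho$ is $(C,C\delta)$-spread. Apply Theorem \ref{thm:repro}(a) with $k_0=KM$, $J'=J_0(1+M)$ and a sufficiently small error.
\end{proof}

\subsection{Resampling the sites}
The next statement uses neither (S) nor (C).

\begin{proposition}\label{prop:resample}
For every fixed law $\mathsf p$ with mean one, $f(\mathsf p)-f(\delta_1)\to0$ as $\delta\to0$, uniformly in $N$ and $\pi$.
\end{proposition}
\begin{proof}
For two laws with mean one, changing the multiplicities one position at a time gives $|f(\mathsf p)-f(\mathsf p')|\le K\lambda J_0\,\E|n-n'|$ under any coupling. We may thus assume that $\mathsf p$ has finite support. We may also assume that $\mathsf p\ne\delta_1$, so $\mathsf p(0)>0$.

Let $\mathsf p_t=(1-t)\delta_1+t\mathsf p$, and choose the perturbation by Lemma \ref{lem:stars}. Let $\Delta_m(v)$ be the increment of $LH^0$ when $m$ particles are added at $v$, averaged over their clauses. Then
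\[
 \frac d{dt}\Phi(\mathsf p_t)=\frac1N\sum_v\E\Bigl[\sum_m\mathsf p(m)\Delta_m(v)-\Delta_1(v)\Bigm|n_v=0\Bigr].
\]
This is at most $2(K\lambda J_0+\epsilon)$ in absolute value.

No clause contains two particles at the same position. After deleting the perturbation at the new particles, \eqref{eq:chain} and \eqref{eq:factorized} show that $\Delta_m(v)$ differs from $m\,\E_y\sS(\nu_v)$ by at most $m\epsilon$ plus the average of $|\cE((v,\ldots,v),0)|$. The terms linear in $m$ cancel, because $\mathsf p$ has mean one. The event $n_v=0$ has probability $t\mathsf p(0)$, so Lemma \ref{lem:stars} also bounds the derivative by $4\epsilon/(t\mathsf p(0))$.

Use the first bound for $t\le\sqrt\epsilon$ and the second for $t>\sqrt\epsilon$. This gives $|f(\mathsf p)-f(\delta_1)|\le C_{\mathsf p}\sqrt\epsilon$ when $\delta$ is small enough.
\end{proof}

\subsection{The cavity computation}
\begin{proof}[Proof of the lower bound in Theorem \ref{thm:general}]
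Let $\Phi(s)$ be the value of $\Phi$ for Poisson multiplicities with mean $s$. Apply Lemma \ref{lem:stars} with $m_0=K$, $Q=5$ and $s_0=\epsilon<1$, and assume that $\delta\le\min(\delta_0,\epsilon^2)$. For $s\in[\epsilon,1]$, differentiate in the intensities of the particles and of the clauses:
\begin{equation}\label{eq:ASS}
 \Phi'(s)=\frac1N\sum_v\E\Delta_1(v)-(K-1)c,\qquad
 c=\lambda s^{-K}\,\E\sum_{\bi\in W^K}\pi(\bar\bi)\,L^{H^0}\theta(\sigma_\bi).
\end{equation}
From now on $\E$ also averages the random types. As in the previous proof,
\begin{equation}\label{eq:site}
 \frac1N\sum_v\E\Delta_1(v)=\frac1N\sum_v\E\,\sS(\nu_v)+O(\epsilon).
\end{equation}
We evaluate $c$ in two ways.

First apply the Mecke formula to all $K$ particles. Then $c$ is the integral, against $\lambda\pi$, of the expected increment caused by a clause joining $K$ new particles at $v_1,\ldots,v_K$. Deleting their perturbation terms costs $O(\epsilon)$. The expected number of other clauses containing two of them is at most $Cs^{-1}N\sum_{j<j'}\pi_2(v_j,v_{j'})$. The integral of this against $\pi$ is $O(\delta/s)=O(\epsilon)$, so we may delete these clauses too. The increment is now the difference between the values of $L^{H^0}\widehat g$ for $g=\theta$ and for $g=0$. By Lemma \ref{lem:stars} with $\omega=\pi$, and by \eqref{eq:factorized},
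\begin{equation}\label{eq:c1}
 c=\lambda\,\E\sum_\bv\pi(\bv)\,\sC(\mu_{v_1},\ldots,\mu_{v_K})+O(\epsilon).
\end{equation}

Next apply the Mecke formula to the first particle only. Let $Z_v=L^{H^0}\log\Av_\varsigma e^{A(\varsigma)}$ for a new field $A$ at $v$, and let $D_v$ be its number of clauses. Let $Z_v^{+\bi}$ be the same quantity with one more clause, whose inputs are $\bi$. Then
\[
 Kc=\frac1N\sum_v\E\int(Z_v^{+\bi}-Z_v)\,\Lambda_v(d\bi)+O(\epsilon)
   =\frac1N\sum_v\E\bigl[(D_v-|\Lambda_v|)Z_v\bigr]+O(\epsilon),
\]
where the second equality is the Mecke formula for the clauses of $A$. Since $\E(D_v-|\Lambda_v|)^2=K\lambda_v$, Lemma \ref{lem:stars} and Cauchy--Schwarz allow us to replace $Z_v$ by $Z_v-\cE(v,0)$ at a cost $O(\epsilon)$. Undo the last use of the Mecke formula and apply \eqref{eq:chain}. This gives
\begin{equation}\label{eq:c2}
 Kc=\frac1N\sum_v\E\,\sC(\mu_v,\nu_v)+O(\epsilon).
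\end{equation}

Write $-(K-1)c=-Kc+c$ in \eqref{eq:ASS} and substitute \eqref{eq:site}--\eqref{eq:c2}. By Lemma \ref{lem:concave}, $\sS(\nu_v)-\sC(\mu_v,\nu_v)=\sS^*(\mu_v)$. Therefore
\[
 \Phi'(s)=\E\Bigl[\frac1N\sum_v\sS^*(\mu_v)+\lambda\sum_\bv\pi(\bv)\,\sC(\mu_{v_1},\ldots,\mu_{v_K})\Bigr]+O(\epsilon)
 \ge\cP_r(\pi)-\log2-C\epsilon .
\]
We have $|\Phi(\epsilon)|\le C\epsilon$. Also $|\cP_r(\pi)-\log2|\le\lambda J_0$, because $\sS^*\ge0$ and $\sS^*(\cR0)=0$. Integration over $[\epsilon,1]$ gives $\Phi(1)\ge\cP_r(\pi)-\log2-C\epsilon$. Finally, Proposition \ref{prop:resample} gives $F(\pi)-\log2\ge\Phi(1)-2\epsilon$ for small $\delta$. The constants do not depend on $r$ or $\epsilon$, and the theorem follows.
\end{proof}

\section{Proof of the M\'ezard--Parisi formula for convex clauses}\label{sec:convex}

We use the mean-field lower bound of \cite[Theorem 2.1]{P}. For every permutation-invariant clause law whose supremum norm has all exponential moments, it states that
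\begin{equation}\label{eq:source}
 \liminf_{M\to\infty}F_M(\lambda)\ge\PMP(\lambda).
\end{equation}
The functions $F_M$ and $\PMP$ are $2KJ_0$-Lipschitz in $\lambda$, so \eqref{eq:source} holds uniformly on bounded intervals.

\begin{proof}[Proof of Theorem \ref{thm:extremal}]
Delete the tuples with a repeated site, as in Section \ref{sec:lower}. Let $n_v=M$ with probability $1/M$, and $n_v=0$ otherwise. By Proposition \ref{prop:resample}, $F(\pi)-\log2=f(\mathsf p)+o(1)$ for this law.

Condition on the multiplicities. A clause on occupied positions $v_1,\ldots,v_K$ chooses one of the $M$ particles at each position uniformly. Consider instead a clause that chooses one of these $K$ positions uniformly, and then chooses all its inputs independently among the particles there. Interpolate linearly between the two resulting Poisson intensities.

Let $\sigma^1,\sigma^2,\ldots$ be replicas from the Gibbs measure $\langle\cdot\rangle$ at any point of the interpolation. Set
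\[
 x_{v,n}=\frac1M\sum_{i:\,\bar i=v}\E_{f_1}\prod_{l\le n}f_1(\sigma_i^l).
\]
By (C), the expected increment of the log partition function due to a clause of the first kind exceeds that due to a clause of the second kind by
\[
 \sum_{n\ge1}\frac{\E b^n}n\Bigl\langle\frac1K\sum_{j\le K}x_{v_j,n}^K-\prod_{j\le K}x_{v_j,n}\Bigr\rangle\ge0 .
\]
Here we used the inequality of arithmetic and geometric means. The free energy is thus at least that of the system with clauses of the second kind only. That system is a disjoint union of mean-field models on $M$ spins, with parameters $\widehat\lambda_v=|\Lambda_v|/K$. Since $\widehat\lambda_v$ is independent of $n_v$,
\[
 F(\pi)\ge\frac1N\sum_v\E F_M(\widehat\lambda_v)-o(1).
\]

The variable $\widehat\lambda_v=\lambda N\sum_{\mathbf u}\pi(v,\mathbf u)\prod_jn_{u_j}$ has mean $\lambda_v$. Two of the products are uncorrelated unless their tuples share a position, and then their covariance is at most $M^{K-1}$. Hence
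\[
 \frac1N\sum_v\operatorname{Var}\widehat\lambda_v\le\lambda^2K^2M^{K-1}\delta(\pi).
\]
For each fixed $M$, we obtain $F(\pi)\ge N^{-1}\sum_vF_M(\lambda_v)-o(1)$. Let $M\to\infty$ and use \eqref{eq:source} on $[0,\lambda B]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
When $\pi_1$ is uniform, the lower bound follows from Theorem \ref{thm:extremal}. For the upper bound, choose $r$ and $y$ satisfying \eqref{eq:trial}, with $r$ large enough for Theorem \ref{thm:general}. Put $\nu=K\lambda\delta_{(y,\ldots,y)}$ and $\mu=\cR\nu$. Taking $\mu_v=\mu$ at every site and using Lemma \ref{lem:concave}, we get
\begin{equation}\label{eq:constanttrial}
 \cP_r(\pi)\le\log2+\sS(\nu)-K\lambda\,\sC(\mu,y,\ldots,y)+\lambda\,\sC(\mu,\ldots,\mu).
\end{equation}
Let $x_T(y')=\E_{f_1}\langle f_1(\sigma)\rangle_T$ for a spin of type $y'$. By (C) and Lemma \ref{lem:expansion},
\[
 \sC(y_1,\ldots,y_K)=\E\log\alpha-\sum_Tw_T\,\E b^{|T|}\prod_{j\le K}x_T(y_j).
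\]
The inequality $x^K-Kxx'^{K-1}+(K-1)x'^K\ge0$ holds for even $K$, and also for $x,x'\ge0$. With $x=x_T(\mu)$ and $x'=x_T(y)$, it gives
\[
 \sC(\mu,\ldots,\mu)-K\,\sC(\mu,y,\ldots,y)\le-(K-1)\,\sC(y,\ldots,y).
\]
By \eqref{eq:constanttrial} and \eqref{eq:trial}, $\cP_r(\pi)\le\PMP(\lambda)+\epsilon$. Theorem \ref{thm:general} now gives $F(\pi)\le\PMP(\lambda)+2\epsilon$ when $\delta(\pi)$ is small.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:perc}]
Let $\pi$ be the uniform law on ordered edges. Then $\pi_1$ is uniform, and $\delta(\pi)$ is at most the maximal codegree divided by $d$. In particular, $d\to\infty$. The Bernoulli and Poisson numbers of clauses on the edges can be coupled so that their expected total difference is $O(N/d)$. The claim about the free energy in (a) thus follows from Theorem \ref{thm:universal}.

At inverse temperature $\beta$, the free energy divided by $\beta$ is within $\beta^{-1}\log2$ of the expected ground state energy per site. This holds for every profile, including the uniform one. Letting $\beta\to\infty$ proves the rest of (a).

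For (b), apply Theorem \ref{thm:extremal} to $\theta=\beta\mathbf1_{\{\sigma_1\ne\sigma_2\}}$, which satisfies (C) with $b=\tanh(\beta/2)$. The Franz--Leone bound $F_N(\lambda)\le\PMP(\lambda)$ \cite{FL,PT} then gives $F(\pi)\ge F_N(\lambda)-o(1)$. Divide by $\beta$ and let $\beta\to\infty$.
\end{proof}

\end{document}
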